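# The Size of Decomposition Components in First-Order Theories and under Progression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theory is decomposed in the hope that its components will be smaller than the whole. We determine how much larger they may have to be in first-order logic, with and without equality, for every finite shared signature $\Delta$. There are two cases.

Suppose the logic has only finitely many $\Delta$-sentences up to equivalence. Then every $\Delta$-decomposable theory of size $n$ has inseparable components bounded by a tower of exponentials of height $O(n)$, and for some theories both components of every decomposition need height $\Omega(n)$. If, in addition, the axioms have $k\ge 2$ quantifier blocks and the unshared symbols are predicates, the worst-case size of a decomposition is exactly $k$-fold exponential. In the remaining case, no computable function bounds even the smaller component. This covers first-order logic with equality when nothing is shared and the domain is infinite.

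The lower bounds are reached by progressing a small decomposed initial theory wrt one local-effect action, while no fluent is shared and both decomposability and inseparability are preserved. Hence the alignment condition in the preservation theorem of Ponomaryov and Soutchanski cannot be weakened to alignment up to logical equivalence without losing every computable bound on component size.

## 1 Introduction

Splitting a knowledge base into parts with little common vocabulary is a standard way to make reasoning manageable. A theory is $\Delta$-decomposable if it is equivalent to a union of two theories that share only the signature $\Delta$ [13, 18]. If the components are also $\Delta$-inseparable, a query in the vocabulary of one component can be answered from that component alone. The components need not be subsets of the given axioms, so the benefit depends on how large they are.

Ponomaryov and Soutchanski [19] brought these notions to the situation calculus. They proved that both properties survive progression in local-effect action theories, provided that no fluent is shared and the successor state axioms are syntactically aligned with the components. They also raised the question of size [19, Section 2.2]. A component may have to spell out an explicit definition over $\Delta$. This causes exponential growth in description logics [13, Example 28], and explicit definitions in first-order logic admit no computable bound [8]. They suggested controlling the growth through the choice of $\Delta$, and called for a study of succinctness.

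Arguments from explicit definitions yield one large component when the shared language can express something complicated. They say nothing when the components are independent. In propositional logic independence is indeed harmless: a $\varnothing$-component is obtained by substituting a satisfying assignment for the variables of the other one (see [6]). In first-order logic, $\varnothing$-decomposability is known to be undecidable [17], but we know of no tight bounds on the size of the components.

We classify all finite shared signatures. Call $\Delta$ *tame* for a logic if there are finitely many $\Delta$-sentences up to equivalence. The main example is a set of constants and unary predicates in logic without equality.

- For tame $\Delta$, the worst-case component size is a tower of height $\Theta(n)$. For $k\ge2$ quantifier blocks and relational unshared symbols, the worst-case size of a decomposition is $k$-fold exponential.
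- For all other $\Delta$, there is no computable bound, already with two quantifier blocks.

The tower bound and the non-computable bound hold for **both** components of **every** decomposition, and remain true over infinite domains. Thus a short sentence can be the conjunction of two statements with no common symbol, neither of which has a short axiomatization. Each half contains a device that abbreviates the other half but is useless for abbreviating its own.

The closest earlier results are the non-elementary lower bounds for Feferman–Vaught decompositions [4, 9] and for translating sentences with separated variables [22]. A Feferman–Vaught decomposition is a Boolean combination of statements about two structures, and it can be large because many statements are needed. Here one statement per side suffices by assumption, so the size has to come from elsewhere. Our setting is also related to order-invariant definitions, where an auxiliary order shortens a formula [5].

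We use several known tools: products of structures [7], encodings of Turing machines [1], short formulas comparing nested sets (as in [4]), selection of the first hard object by exhaustive search [11, 21], the low cost of composition on structures of bounded degree [10], and quantifier elimination in term algebras [14].

Section 2 fixes the terminology. Section 3 contains the lower bounds and Section 4 the matching upper bounds. Section 5 applies them to progression, and Section 6 summarizes the results.

## 2 Background

### 2.1 Conventions and Notations

The logic $\mathcal L$ is either $\mathrm{FO}^=$ or $\mathrm{FO}^-$, first-order logic with or without equality. Signatures are finite, and constants count as function symbols of arity $0$. Free variables in axioms are universally quantified.

The *size* $|\mathcal T|$ of a finite theory is the number of symbol occurrences in the conjunction of its axioms, written with $\neg,\wedge,\vee,\exists,\forall,\top,\bot$. Parentheses are not counted. A theory *has $k$ blocks* if its axioms are prenex, each with at most $k$ blocks of like quantifiers. We set $\exp_0(x)=x$, $\exp_{k+1}(x)=2^{\exp_k(x)}$ and $\mathrm{tower}(k)=\exp_k(1)$.

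**Fact 2.1 (Number of short sentences).** *If $s\ge|\sigma|+10$, there are fewer than $2^{s^2}$ sentences of size at most $s$ in the signature $\sigma$, up to renaming of variables.*

Indeed, in prefix notation there are at most $(2s)^s$ of them.

A $\Delta$-structure is *trivial* if all its predicates are false and all its functions take one and the same value $\ast$. A *correspondence* between two relational structures is a relation between their domains, total on both sides, such that related tuples satisfy the same predicates. The *degree* of a structure is the maximal degree of its Gaifman graph. For locality and Ehrenfeucht–Fraïssé games we refer to [15].

### 2.2 Decomposability and Inseparability

**Definition 2.2 (Component properties [12, 18, 19]).** A *$\Delta$-decomposition* of $\mathcal T$ in $\mathcal L$ is a pair of $\mathcal L$-theories $\mathcal T_1,\mathcal T_2$ such that $\mathcal T\equiv\mathcal T_1\cup\mathcal T_2$ and $\mathcal T_i$ has signature $\Delta\cup\sigma_i$. Here the *signature components* $\sigma_1,\sigma_2$ are non-empty and partition $\mathrm{sig}(\mathcal T)\setminus\Delta$. The components are *$\Delta$-inseparable* if they entail the same $\mathcal L$-sentences in the signature $\Delta$.

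We tacitly add tautologies when a symbol is required to occur in a theory. The definition has the following immediate consequence.

**Fact 2.3 (Mixing).** *Let two models of $\mathcal T$ have the same $\Delta$-reduct. For any $\Delta$-decomposition, the structure that takes one signature component from the first model and the other from the second is a model of $\mathcal T$.*

**Definition 2.4 (Tame signature).** The pair $(\mathcal L,\Delta)$ is *tame* if

- $\mathcal L=\mathrm{FO}^-$;
- $\Delta$ has no predicate of arity two or more;
- $\Delta$ does not contain both a unary predicate and a function symbol of positive arity.

Otherwise it is *wild*.

A wild pair has infinitely many inequivalent $\Delta$-sentences: "there are at least $j$ elements", "there is a walk of length $j$", or $\exists x\,P(f^j(x))$. The proof of Theorem 4.1 shows that a tame pair has finitely many. So the definition agrees with the one in the introduction.

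### 2.3 Progression in the Situation Calculus

We use basic action theories (BATs) as in [19, 20], with initial theory $\mathcal D_{S_0}$ and successor state axioms (SSAs) $\mathcal D_{ss}$. In a *local-effect* BAT, a ground action $\alpha$ changes only finitely many ground fluent atoms. The *progression* of $\mathcal D_{S_0}$ wrt $\alpha$ is obtained by adding the SSA instances for these atoms and forgetting their old values [16]. We rename the new situation to $S_0$, and treat theories uniform in $S_0$ as ordinary first-order theories.

Theorem 4.5 of [19] assumes that $\mathcal D_{S_0}$ is decomposed over a fluent-free signature, that $\mathcal D_{ss}$ is divided into groups sharing no fluents, and that every fluent of $\mathcal D_{ss}$ occurs in $\mathcal D_{S_0}$. Its last hypothesis is:

> *Alignment.* For each group of SSAs, the symbols it has in common with $\mathcal D_{S_0}$ all belong to a single component.

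The progression is then decomposable over the shared symbols together with the constants of $\alpha$, and inseparability over this signature is preserved. The new components are computed by forgetting, so they grow at most exponentially. See [3] for a size analysis of this operation.

## 3 Theories with Large Components

All our examples have the form
$$\mathcal T=\theta_1\cup\theta_2\cup\{F_1\leftrightarrow\psi_1,\ F_2\leftrightarrow\psi_2\}.\tag{$\dagger$}$$
Here $\Delta,\sigma_1,\sigma_2$ are disjoint, each $\sigma_i$ consists of predicates of positive arity, and $F_1,F_2$ are new nullary predicates. The theory $\theta_i$ is in the signature $\Delta\cup\sigma_i$, while the sentence $\psi_i$ may use all of $\Delta\cup\sigma_1\cup\sigma_2$. For $i=1,2$ we require:

- **(C1)** There is an $\mathcal L$-sentence $\psi_i^*$ in $\Delta\cup\sigma_i$ with $\theta_1\cup\theta_2\models\psi_i\leftrightarrow\psi_i^*$.
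- **(C2)** Every countably infinite $\Delta$-structure expands to a model of $\theta_i$, and one of them has two such expansions that disagree on $\psi_i^*$.
- **(C3)** There is a unary $K_i\in\sigma_i$ such that, for every other $R\in\sigma_i$, the theory $\theta_i$ contains the *binding axiom* $K_i(x)\to\neg R(x,\bar y)$. For each such $R$, it has a countably infinite model with trivial $\Delta$-reduct in which $K_i(a)$ and $R(b,\bar c)$ hold for some $a,b\ne\ast$ and some $\bar c$.

**Lemma 3.1 (What a component must express).** *Assume (C1)–(C3).*

1. *The theories $\theta_i\cup\{F_i\leftrightarrow\psi_i^*\}$ form a $\Delta$-decomposition of $\mathcal T$. They are $\Delta$-inseparable if $\mathcal L=\mathrm{FO}^-$, or if both $\theta_i$ have only infinite models.*
2. *Every $\Delta$-decomposition of $\mathcal T$ in $\mathrm{FO}^=$ has the signature components $\sigma_1\cup\{F_1\}$ and $\sigma_2\cup\{F_2\}$.*
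3. *In such a decomposition, the component containing $F_i$, with $\top$ substituted for $F_i$, agrees with $\psi_i^*$ on all countably infinite models of $\theta_i$.*

*Proof.* (1) Equivalence to $\mathcal T$ follows from (C1). Under either extra assumption, (C2) and the Löwenheim–Skolem theorem show that each component entails exactly the $\Delta$-sentences true in all countably infinite structures.

(2) Suppose that a decomposition separates $K_i$ from some $R\in\sigma_i$. Using (C2), expand the model given by (C3) to a model of $\mathcal T$. Swapping $a$ and $b$ gives a second model with the same $\Delta$-reduct. Mixing the two gives a model of $\mathcal T$ in which $K_i(b)$ and $R(b,\bar c)$ both hold, contrary to the binding axiom. So $\sigma_i$ is not split.

If $F_i$ were separated from $\sigma_i$, mixing two models that disagree on $\psi_i^*$ would violate $F_i\leftrightarrow\psi_i^*$. The claim follows because both signature components are non-empty.

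(3) Expand the given model of $\theta_i$ to a model of $\mathcal T$, and then make $F_i$ true. The other component does not mention $F_i$, so it still holds. Hence the component containing $F_i$ holds iff $\mathcal T$ holds, that is, iff $\psi_i^*$ holds. ∎

Parts 2 and 3 use only countably infinite models. All lower bounds below therefore persist if decompositions need only be correct over such domains.

If $\theta_i$ and $\psi_i^*$ do not involve $\Delta$, we can remove $\Delta$ from the sentence in part 3 at the cost of two symbols. Replace atoms with a $\Delta$-predicate by $\bot$, replace non-variable terms by one new variable, and quantify that variable existentially. This amounts to interpreting $\Delta$ trivially.

Next we show that a short theory can pin down any finite structure printed by a short program. Let $\mathcal C$ be a structure on $\{0,\dots,N-1\}$ with unary and binary predicates, including a unary $U$ that is true everywhere. Its *description* is the following word. For each $y<N$ and then each $z<N$, it has a letter ${+}R$ or ${-}R$ for every predicate $R$, giving the value of $R(y,z)$, followed by the letter *next*. For unary $R$ we read $R(y,z)$ as $R(y)$. The letter *line* closes the part for each $y$, and *stop* closes the word.

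A deterministic Turing machine *prints* $\mathcal C$ if, started on the empty tape, it halts on a blank leftmost cell with this description to the right of the head.

**Lemma 3.2 (Axiomatizing a computed structure).** *Let $M$ print $\mathcal C$, and let $\ell$ be the length of the description. There is an $\mathrm{FO}^-$-theory $\theta_M$ with two blocks and size polynomial in $|M|$, whose symbols are predicates of arity $1$ to $3$, such that:*

1. *In every model of $\theta_M$, the substructure induced on $U$, in the signature of $\mathcal C$, has a correspondence with $\mathcal C$.*
2. *The theory has a finite model $H_M$ of degree $O(\ell)$, computable from $M$, in which $U$ induces $\mathcal C$.*
3. *The theory contains $U(x)\to W(x)$ for a unary predicate $W$, and all its other axioms are relativized to $W$.*

*Proof.* We first use equality, constants $o,0$, and unary functions $r$ (right), $u$ (up) and $\mathit{sc}$ (successor). A cell content is a tape letter, a state paired with a letter, or a left border $\#$. Let $\delta(\beta_1,\beta_2,\beta_3)$ be the next content of a cell holding $\beta_2$ between $\beta_1$ and $\beta_3$. Halting configurations repeat themselves. The run is described by
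$$
\begin{gathered}
r(u(x))=u(r(x)),\qquad L_\#(o),\qquad L_\#(x)\to L_\#(u(x)),\qquad L_{\rm start}(r(o)),\\
\mathit{Row}(r(r(o))),\qquad \mathit{Row}(x)\to L_{\rm blank}(x)\wedge\mathit{Row}(r(x)),\\
L_{\beta_1}(x)\wedge L_{\beta_2}(r(x))\wedge L_{\beta_3}(r(r(x)))\to L_{\delta(\beta_1,\beta_2,\beta_3)}(u(r(x))).
\end{gathered}
$$
The output is read by the axioms below, where $\pm R(y,z)$ stands for $R(y,z)$ or its negation:
$$
\begin{aligned}
L_{\rm halt}(x)&\to \mathit{Cur}(r(x),0,0),\\
\mathit{Cur}(x,y,z)\wedge L_{\pm R}(x)&\to \pm R(y,z)\wedge\mathit{Cur}(r(x),y,z),\\
\mathit{Cur}(x,y,z)\wedge L_{\rm next}(x)&\to \mathit{Cur}(r(x),y,\mathit{sc}(z)),\\
\mathit{Cur}(x,y,z)\wedge L_{\rm line}(x)&\to \mathit{Cur}(r(x),\mathit{sc}(y),0),\\
\mathit{Cur}(x,y,z)\wedge L_{\rm stop}(x)&\to\neg G(v,y).
\end{aligned}
$$
Finally, add $U(v)\to G(v,0)$ and $G(v,y)\to v=y\vee G(v,\mathit{sc}(y))$.

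In any model, induction on $t$ shows that $r^p(u^t(o))$ carries the content of cell $p$ at time $t$. Hence $\mathit{Cur}$ follows the description, and the map $y\mapsto\mathit{sc}^y(0)$, for $y<N$, preserves all predicates of $\mathcal C$ and their negations. By the three axioms for $G$, this map is onto $U$.

For the finite model, take the space-time table of the run up to its first halting row, with three extra blank columns. Let $r$ fix the last column and $u$ the last row. Add separate points $0,\dots,N$, with $\mathcal C$ on the first $N$ of them. Put $\mathit{sc}(y)=\min(y+1,N)$, and let $G(v,y)$ hold iff $y\le v<N$. Elsewhere the functions are the identity. The predicate $\mathit{Row}$ holds in the first row from the third cell on, and $\mathit{Cur}$ holds of the $\ell$ triples met while reading the output. With functions viewed as their graphs, the degree is $O(\ell)$.

Now replace functions and constants by their graphs, adding totality and functionality axioms. Replace equality by a new predicate axiomatized as a congruence. Relativize to $W$ and add $U(x)\to W(x)$. The result has two blocks. In each of its models, the quotient of $W$ by the congruence satisfies the original axioms, which gives the correspondence. ∎

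We apply the lemma to nested sets. Fix $m\ge1$ and $k\ge2$. Let $Z_0$ be the power set of $\{1,\dots,m\}$ and $Z_{j+1}$ the power set of $Z_j$, so that $|Z_{k-1}|=\exp_k(m)$. For $X\subseteq Z_{k-1}$, the structure $\mathcal Z[X]$ is the disjoint union of $Z_0,\dots,Z_{k-1}$ with the following *test predicates*:

- $B_p(x)$ iff $x\in Z_0$ and $p\in x$;
- $\mathit{Below}(x,y)$ iff $x\in Z_j$ and $y\in Z_{j+1}$ for some $j$;
- $\mathit{In}(x,y)$ iff $\mathit{Below}(x,y)$ and $x\in y$;
- $\mathit{Mark}(x)$ iff $x\in X$.

Let $H$ be a finite, possibly empty, structure in other predicates. For $z\in Z_{k-1}$, let $H\oplus\mathcal Z[z]$ be the disjoint union of $H$, $\mathcal Z[\{z\}]$ and countably many isolated points. Call $X$ *hard over $H$* if no $\mathrm{FO}^=$-sentence of size at most $\exp_k(m-1)$ is true in $H\oplus\mathcal Z[z]$ exactly for the $z\in X$.

Since $\exp_k(m-1)^2\le\exp_k(m)$, Fact 2.1 provides a hard set whenever there are at most $\exp_k(m-1)-10$ predicates. Truth in $H\oplus\mathcal Z[z]$ is decidable, because a sentence of quantifier rank $q$ can be evaluated with only $q$ isolated points. So the lexicographically first hard set is computable from $m$, $k$ and $H$.

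Let $M$ print a copy of $\mathcal Z[X]$ with primed predicates and with $U$ added. Define
$$
\begin{aligned}
e_0(x,y)&=\textstyle\bigwedge_{p}\,(B'_p(x)\leftrightarrow B_p(y)),\\
e_{j+1}(x,y)&=\forall \hat x\hat y\,\big[U(\hat x)\wedge\mathit{Below}'(\hat x,x)\wedge\mathit{Below}(\hat y,y)\wedge e_j(\hat x,\hat y)\to(\mathit{In}'(\hat x,x)\leftrightarrow\mathit{In}(\hat y,y))\big],\\
\psi&=\exists xy\,\big[U(x)\wedge\mathit{Mark}'(x)\wedge\mathit{Mark}(y)\wedge e_{k-1}(x,y)\big].
\end{aligned}
$$
We call $\psi$ the *look-up sentence*. It has size $O(m+k)$, and its prenex form has $k$ blocks.

The $x$-variables range over $U$ and never occur in an atom together with a $y$-variable. Replace their quantifiers by finite conjunctions and disjunctions over $\mathcal Z[X]$, and their atoms by truth values. This gives an $\mathrm{FO}^-$-sentence $\psi^*$ in the unprimed test predicates. Induction on subformulas, using the correspondence of Lemma 3.2, proves the first statement below. The second holds because $e_j$ expresses equality between the two copies of $Z_j$, by induction on $j$:
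$$\theta_M\models\psi\leftrightarrow\psi^*,\qquad\quad H\oplus\mathcal Z[z]\models\psi^*\iff z\in X.\tag{$\ddagger$}$$

**Theorem 3.3 (Lower bound for $k$ blocks).** *Fix $\Delta$ and $k\ge2$. For all large $m$ there is an $\mathrm{FO}^-$-theory with $k$ blocks and size polynomial in $m$, whose symbols outside $\Delta$ are predicates, such that:*

- *it is $\Delta$-decomposable in $\mathrm{FO}^-$ into finite $\Delta$-inseparable components;*
- *each of its $\Delta$-decompositions, even in $\mathrm{FO}^=$, has a component of size greater than $\exp_k(m-1)-2$.*

*Proof.* Let $X$ be the first set that is hard over the empty structure. A machine $M$ of size polynomial in $m$ finds $X$ and prints the primed copy of $\mathcal Z[X]$.

Let $\sigma_1=\mathrm{sig}(\theta_M)\cup\{K_1\}$, and let $\theta_1$ be $\theta_M$ with the binding axioms. Let $\sigma_2$ consist of the test predicates and $K_2$, and let $\theta_2$ consist of its binding axioms. Take $\psi_1=\exists x\,K_1(x)$, and let $\psi_2$ be the look-up sentence. Splitting the equivalences in $(\dagger)$ into implications gives a theory with $k$ blocks.

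Conditions (C1) and (C2) follow from $(\ddagger)$, since a hard set is neither empty nor all of $Z_{k-1}$. For (C3), add infinitely many new points to $H_M$, among them $\ast$, $a$ and $b$. Put $K_i=\{a\}$, and make all predicates other than $W,U,K_1,K_2$ true of $(b,\dots,b)$.

By Lemma 3.1, the component containing $F_2$ yields a sentence that defines $X$ on the structures $\varnothing\oplus\mathcal Z[z]$. To obtain it, remove $\Delta$ and replace the $K_2$-atoms by $\bot$. This adds at most two symbols, so the bound follows from hardness. ∎

The other component in this example is small. To make both large, we put a machine on each side. The apparent obstacle is circularity: each machine would have to choose a set that is hard over the run of the other. The next lemma removes it, because the bound depends on the length of a machine's output and not on the length of its run.

**Lemma 3.4 (Removing a structure of small degree).** *There is a constant $c$ with the following property. Let $H$ be finite, with degree at most $d$, where $d\ge 2$, and with predicates of arity $1$ to $3$. For every $\mathrm{FO}^=$-sentence $\chi$ of size $s$ there is an $\mathrm{FO}^=$-sentence $\chi'$ in the test predicates, of size at most $\exp_3(c(s+d))$, such that for all $z$,*
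$$H\oplus\mathcal Z[z]\models\chi\iff\varnothing\oplus\mathcal Z[z]\models\chi'.$$

*Proof.* Discard the predicates of $H$ that do not occur in $\chi$. By Gaifman locality, tuples of $H$ with isomorphic neighbourhoods of radius $7^s$ satisfy the same formulas of quantifier rank at most $s$. For a tuple of length at most $s$, such a neighbourhood has at most $\nu=s\,d^{7^s+1}$ elements. So the tuples of each such length fall into at most $t=\nu^{s+1}2^{s\nu^3}$ classes. By composing Ehrenfeucht–Fraïssé strategies, tuples of one class remain interchangeable in the disjoint union, also in the presence of parameters outside $H$.

Translate subformulas recursively, relative to an assignment of some variables to elements of $H$. The other variables range over the rest of the structure. An existential quantifier becomes a disjunction of at most $t+1$ cases. In one case the quantifier is kept, and in each of the others its variable is assigned so as to represent one class of extended tuples. Universal quantifiers are treated dually.

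An atom whose variables are all assigned becomes its truth value. A test atom or equality with no assigned variables is kept. Every other atom becomes $\bot$. The resulting size is $(O(t))^s\le\exp_3(c(s+d))$. ∎

**Theorem 3.5 (Both components of tower size).** *Fix $\Delta$. For all large $n$ there is an $\mathrm{FO}^-$-theory of size $O(n)$ such that:*

- *it is $\Delta$-decomposable in $\mathrm{FO}^-$ into finite $\Delta$-inseparable components;*
- *in each of its $\Delta$-decompositions, even in $\mathrm{FO}^=$, both components have size at least $\mathrm{tower}(n)$.*

*Proof.* Put $m=1$ and $k=n+2$. Define two machines, in this order.

- $M_1$ works with $k+5$ levels of sets. It finds the first $X$ that is hard over the empty structure and prints $\mathcal Z[X]$.
- $M_2$ works with $k$ levels. It computes $H_{M_1}$, finds the first $Y$ that is hard over $H_{M_1}$, and prints $\mathcal Z[Y]$.

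Both are fixed programs with $k$ built in, written in binary. So the theories $\theta_{M_i}$ have size polylogarithmic in $k$, and the hard sets exist. The set $X$ defeats sentences of size up to $\mathrm{tower}(k+4)$, and $Y$ defeats sentences of size up to $\mathrm{tower}(k-1)$.

Use disjoint copies of all predicates for the two sides. Let $\sigma_i$ consist of the symbols of $\theta_{M_i}$, a copy of the test predicates, and $K_i$. Let $\theta_i$ be $\theta_{M_i}$ with the binding axioms. Let $\psi_i$ be the look-up sentence that compares the test predicates of side $i$ with the structure printed by $M_{3-i}$. The theory $(\dagger)$ has size $O(k)$, and (C1)–(C3) hold as in Theorem 3.3.

Suppose that the component containing $F_i$ has size less than $\mathrm{tower}(n)$. By Lemma 3.1, some sentence $\chi$ of size $s\le\mathrm{tower}(k-1)$ agrees with $\psi_i^*$ on the structures $H_{M_i}\oplus\mathcal Z[z]$.

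If $i=1$, then $\chi$ defines $Y$ over $H_{M_1}$, contrary to the choice of $Y$.

If $i=2$, then $\chi$ defines $X$ over $H_{M_2}$. The output of $M_2$ has length $O(\mathrm{tower}(k)^2)$, so $H_{M_2}$ has degree $d=O(\mathrm{tower}(k)^2)$. For large $k$ we have $c(s+d)\le\mathrm{tower}(k+1)$. Lemma 3.4 then gives a sentence of size at most $\mathrm{tower}(k+4)$ that defines $X$ over the empty structure, contrary to the choice of $X$. ∎

With equality, one side can count the elements in a predicate of the other side, even in an infinite domain. To limit what this counting apparatus can do on its own side, we need a known result on term algebras. For a relational structure $\mathcal B$, let $\mathrm{Pair}(\mathcal B)$ consist of all terms built from elements of $\mathcal B$ by a free binary constructor $\langle\cdot,\cdot\rangle$. It carries this constructor and the predicates of $\mathcal B$, which hold only of elements of $\mathcal B$.

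**Fact 3.6 (Kuncak and Rinard [14]).** *From a first-order sentence $\chi$ one can compute a first-order sentence $\chi'$ such that $\mathrm{Pair}(\mathcal B)\models\chi$ iff $\mathcal B\models\chi'$, for all $\mathcal B$.*

This is a special case of their reduction for term powers, in which $\mathrm{Pair}(\mathcal B)$ is definable.

**Theorem 3.7 (No computable bound on either component).** *Let $(\mathcal L,\Delta)$ be wild, and let $M$ be a Turing machine that halts on the empty tape after $t$ steps. There is an $\mathcal L$-theory with two blocks and size polynomial in $|M|$ such that:*

- *it is $\Delta$-decomposable in $\mathcal L$ into finite $\Delta$-inseparable components;*
- *in each of its $\Delta$-decompositions, both components have size greater than $t$.*

*Consequently, no computable function of the size of a $\Delta$-decomposable theory bounds the least possible size of one of its components.*

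*Proof.* The consequence is immediate, since such a function would decide the halting problem. There are three cases:

- **A.** $\mathcal L=\mathrm{FO}^=$.
- **B.** $\mathcal L=\mathrm{FO}^-$, and $\Delta$ contains a unary predicate $P$ and a function symbol $f$ of positive arity. We write $f(x)$ for $f(x,\dots,x)$.
- **C.** $\mathcal L=\mathrm{FO}^-$, and $\Delta$ contains a predicate $E$ of arity at least two.

Steps 1–3 treat A and B together, and step 4 reduces C to A.

**1) Counting theories.** The *chain of length $N\ge1$* is $\{0,\dots,N\}$ with the predicates $\mathit{First}$, $\mathit{Last}$, $\mathit{Succ}$ and $U$. Let a machine $J$ print this chain. We extend $\theta_J$ to a theory $\theta[J]$. The variables $p,q$ are relativized to $U$, and $Q$ is a unary predicate not occurring in $\theta[J]$.

In case A, add
$$
\begin{gathered}
\mathit{First}(p)\to\exists x\,\mathit{Card}(x,p),\qquad \mathit{First}(p)\wedge\mathit{Card}(x,p)\to\neg\mathit{Has}(x,v),\\
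\mathit{Adj}(x,y,x')\to\neg\mathit{Has}(x,y)\wedge\big(\mathit{Has}(x',v)\leftrightarrow(\mathit{Has}(x,v)\vee v=y)\big),\\
\mathit{Succ}(p,q)\wedge\mathit{Card}(x,p)\wedge\neg\mathit{Has}(x,y)\to\exists x'\,(\mathit{Card}(x',q)\wedge\mathit{Adj}(x,y,x')),\\
\mathit{Succ}(p,q)\wedge\mathit{Card}(x',q)\to\exists x\exists y\,(\mathit{Card}(x,p)\wedge\mathit{Adj}(x,y,x')).
\end{gathered}
$$
Suppose $p$ corresponds to the number $h$. By induction on $h$, the sets $\{v\mid\mathit{Has}(x,v)\}$ with $\mathit{Card}(x,p)$ are exactly the $h$-element subsets of the domain. All models are infinite, since the empty set and the singletons need distinct codes. The sentence
$$\psi(Q)=\exists x\exists p\,\forall v\,[\mathit{Last}(p)\wedge\mathit{Card}(x,p)\wedge(\mathit{Has}(x,v)\to Q(v))]$$
is equivalent under $\theta[J]$ to the sentence $\lambda_N(Q)$ saying that $Q$ has at least $N$ elements.

In case B, add instead
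$$\mathit{First}(p)\to(\mathit{Reach}(x,p)\leftrightarrow P(x)),\qquad \mathit{Succ}(p,q)\to(\mathit{Reach}(x,q)\leftrightarrow\mathit{Reach}(f(x),p)).$$
Then $\psi(Q)=\exists x\exists p\,[\mathit{Last}(p)\wedge\mathit{Reach}(x,p)\wedge Q(x)]$ is equivalent under $\theta[J]$ to $\lambda_N(Q)=\exists x\,[Q(x)\wedge P(f^N(x))]$.

**2) Test models.** Let $\mathcal B(J,j)$ be the disjoint union of $H_J$ and $(\mathbb N,<,Q)$, where $Q=\{1,\dots,j\}$. Write $\underline h$ for element $h$ of the chain in $H_J$. We define a model $\mathcal A(J,j)$ of $\theta[J]$ on the domain of $\mathrm{Pair}(\mathcal B(J,j))$. It inherits $Q$ and the predicates of $H_J$.

- In case A, for $h\le N$ and distinct $v_1,\dots,v_h$, the term $\langle\underline h,\langle v_1,\langle\dots\langle v_h,\underline h\rangle\dots\rangle\rangle\rangle$ is a code of $\{v_1,\dots,v_h\}$ with cardinality $\underline h$. The predicates $\mathit{Has}$, $\mathit{Card}$ and $\mathit{Adj}$ have their intended meaning on codes and are false elsewhere.
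- In case B, let $P=\{0\}\subseteq\mathbb N$. The function $f$ depends only on its first argument. It maps each positive natural number to its predecessor and everything else to $\underline0$. The predicate $\mathit{Reach}$ consists of the pairs $(h,\underline h)$ with $h\le N$.

The remaining symbols of $\Delta$ are interpreted trivially, with $\ast=\underline0$. In both cases, for every $N'\ge1$,
$$\mathcal A(J,j)\models\lambda_{N'}(Q)\iff j\ge N'.$$

The structure $\mathcal A(J,j)$ is definable in $\mathrm{Pair}(\mathcal B(J,j))$ by formulas computable from $N$. By Fact 3.6, from $N$ and a sentence $\chi$ we can compute a sentence $\chi'$ with $\mathcal A(J,j)\models\chi$ iff $\mathcal B(J,j)\models\chi'$. This has two consequences.

- **(a)** Truth of $\chi$ in $\mathcal A(J,j)$ is decidable from $\chi$, $J$ and $j$. Indeed, $H_J$ is finite and $(\mathbb N,<)$ has a decidable theory.
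- **(b)** There is a computable function $g$ such that, if $N\le2^{s^2}$, every $\chi$ of size at most $s$ has the same truth value in all $\mathcal A(J,j)$ with $j\ge g(s)$.

For (b), note that a sentence of quantifier rank $\rho$ cannot distinguish the structures $\mathcal B(J,j)$ with $j\ge2^\rho$, by the usual game on linear orders. Up to renaming variables and the auxiliary predicates of $\theta_J$, there are finitely many pairs $(\chi,N)$ to consider, and they can be listed from $s$. Take $g(s)=2^\rho$, where $\rho$ is the largest rank of their translations.

**3) The two machines.** By padding, assume that $|M|$ is large. Put $s=t+2^{|M|}$.

- $J_2$ simulates $M$, computes $s$, and prints the chain of length $N_2=g(s)+1$.
- $J_1$ computes $s$ and $H_{J_2}$. It finds the least $N_1\in\{1,\dots,2^{s^2}\}$ such that no sentence of size at most $s$ expresses $j\ge N_1$ on the structures $\mathcal A(J_2,j)$ with $0\le j\le2^{s^2}$. It prints the chain of length $N_1$.

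The number $N_1$ exists by Fact 2.1 and can be found by (a). Both machines have size polynomial in $|M|$.

Use disjoint copies of the symbols outside $\Delta$. Let $\sigma_i$ consist of those of $\theta[J_i]$, together with $Q_i$ and $K_i$. Let $\theta_i$ be $\theta[J_i]$ with the binding axioms. Let $\psi_i$ be $\psi(Q_i)$, written with the counting predicates of side $3-i$. Then (C1) holds with $\psi_1^*=\lambda_{N_2}(Q_1)$ and $\psi_2^*=\lambda_{N_1}(Q_2)$.

For (C2), place $H_{J_i}$ anywhere in the given $\Delta$-structure. Then either use other points as codes (case A) or define $\mathit{Reach}$ by its axioms (case B). The test models supply two expansions that disagree on $\psi_i^*$. Condition (C3) is verified as in Theorem 3.3, with the new predicates interpreted as follows. In case A, use points outside $H_{J_i}$ and different from $\ast,a,b$ as codes. In case B, put $\mathit{Reach}=\{(b,b)\}$.

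Now apply Lemma 3.1, with $K_i$ empty in the test models. The component containing $F_2$ expresses $j\ge N_1$ on the structures $\mathcal A(J_2,j)$, so its size exceeds $s$ by the choice of $N_1$. The component containing $F_1$ distinguishes $\mathcal A(J_1,g(s))$ from $\mathcal A(J_1,g(s)+1)$. Since $N_1\le2^{s^2}$, its size exceeds $s$ by (b).

**4) Case C.** Take the theory of case A for $\Delta\setminus\{E\}$, and replace $x=y$ by $E(x,y,\dots,y)$. Add to each $\theta_i$ axioms saying that this relation is an equivalence and a congruence for $\sigma_i$. Passing to quotients shows that (C1) still holds, so the theory is $\Delta$-decomposable in $\mathrm{FO}^-$.

For either component, the countable $\Delta$-structures that expand to a model are those in which the relation is an equivalence with infinitely many classes. So the components are inseparable.

Finally, take any decomposition and substitute $t_1=t_2$ for each atom $E(t_1,t_2,\dots)$. This yields a decomposition of the theory of case A without increasing sizes, and the lower bound follows. ∎

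## 4 Components over Tame Signatures

We now show that Theorems 3.3 and 3.5 are optimal, and that in the tame case inseparability can be had within the same bounds. The idea is the first-order counterpart of substituting a satisfying assignment: fix a model of one component, and evaluate the whole theory against it.

**Theorem 4.1 (Upper bounds).** *Let $(\mathrm{FO}^-,\Delta)$ be tame, and let $\mathcal T$ be an $\mathrm{FO}^-$-theory of size $n$ with a $\Delta$-decomposition in $\mathrm{FO}^-$. Then $\mathcal T$ has a $\Delta$-decomposition in $\mathrm{FO}^-$, with the same signature components, whose components are $\Delta$-inseparable and of size at most $\mathrm{tower}(O(n))$.*

*If $\mathcal T$ has $k\ge2$ blocks and its symbols outside $\Delta$ are predicates, the size is at most $\exp_k(O(n^2))$.*

*Proof.* Let $\mathcal T\equiv\mathcal T_1\cup\mathcal T_2$, with signature components $\sigma_1,\sigma_2$. We may assume that $\mathcal T$ is satisfiable and has $k$ blocks, where $2\le k\le n$.

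**1) Products.** The *colour* of an element is the set of unary $\Delta$-predicates true of it. The *profile* of a structure records the realized colours, the colours of the constants of $\Delta$, and the values of the nullary predicates of $\Delta$. There are at most $2^n$ colours and $\exp_2(O(n))$ profiles. Each profile $\pi$ is described by a $\Delta$-sentence of size $2^{O(n)}$, also denoted by $\pi$.

Let $\mathcal A$ and $\mathcal B$ be structures for $\Delta\cup\sigma_1$ and $\Delta\cup\sigma_2$ with the same profile. For each realized colour $\kappa$, choose $a_\kappa\in\mathcal A$ and $b_\kappa\in\mathcal B$ of that colour. Define a structure $\mathcal C$ on the pairs $(a,b)$ of equal colour.

- Predicates of $\sigma_1$ are read from the first coordinate, those of $\sigma_2$ from the second, and those of $\Delta$ from either.
- Function symbols of $\Delta$ act coordinatewise. This is well defined by tameness: either they are constants, or there is only one colour.
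- A function symbol $f\in\sigma_1$, applied to pairs with first coordinates $\bar a$, returns $(f^{\mathcal A}(\bar a),b_\kappa)$, where $\kappa$ is the colour of $f^{\mathcal A}(\bar a)$. Symbols of $\sigma_2$ are treated symmetrically.

Each projection is surjective, commutes with the functions of its signature, and preserves its predicates and their negations. By induction on formulas, such maps preserve all equality-free sentences (cf. [2]). Therefore
$$\mathcal C\models\mathcal T\iff\mathcal A\models\mathcal T_1\text{ and }\mathcal B\models\mathcal T_2.$$
It also follows that structures with the same profile satisfy the same $\Delta$-sentences.

Let $\Pi$ be the set of profiles of models of $\mathcal T$. For each $\pi\in\Pi$, fix a model $\mathcal A$ of $\mathcal T_1$ with profile $\pi$, together with its elements $a_\kappa$. For every $\mathcal B$ of profile $\pi$ we then have $\mathcal B\models\mathcal T_2$ iff $\mathcal C\models\mathcal T$. We express the latter condition inside $\mathcal B$.

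**2) Translation.** For a formula $\chi(\bar x)$ and a tuple $\bar a$ from $\mathcal A$, we construct a $(\Delta\cup\sigma_2)$-formula $\chi^{\bar a}(\bar x,\bar z)$, with one variable $z_\kappa$ per realized colour. Whenever $\bar b$ has the same colours as $\bar a$, it will satisfy
$$\mathcal C\models\chi((a_1,b_1),(a_2,b_2),\dots)\iff\mathcal B\models\chi^{\bar a}(\bar b,(b_\kappa)_\kappa).$$

Let $\chi$ be the matrix of an axiom. If $\sigma_1\cup\sigma_2$ contains only predicates, replace the $\sigma_1$-atoms by their truth values at $\bar a$. As $\bar a$ varies, this produces at most $t_0=2^n$ formulas.

In general, consider each assignment of realized colours to the subterms of $\chi$. Following the definition of $\mathcal C$, and using the assigned colours to select $a_\kappa$ or $z_\kappa$, associate with every subterm an element of $\mathcal A$ and a $(\Delta\cup\sigma_2)$-term in $\bar x,\bar z$. By induction on subterms, the assignment is the true colouring iff all these elements and terms have their assigned colours. In that case they are the two coordinates of the values of the subterms.

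Discard the assignments that fail this test in $\mathcal A$. Each remaining one gives a disjunct of $\chi^{\bar a}$. The disjunct states the colours of the associated terms and asserts $\chi$, with the $\sigma_1$-atoms evaluated and the associated terms substituted in the other atoms. There are at most $2^{n^2+n}$ possible disjuncts, each of polynomial size. So there are at most $t_0=\exp_2(n^2+n)$ formulas $\chi^{\bar a}$, each of size $2^{O(n^2)}$.

For a block of quantifiers, put
$$(\exists\bar y\,\chi)^{\bar a}=\exists\bar y\bigvee_{\bar c\text{ in }\mathcal A}\big(\text{“}\bar y\text{ has the colours of }\bar c\text{”}\wedge\chi^{\bar a\bar c}\big),$$
omitting repeated disjuncts. Universal blocks are dual.

**3) Size.** If there are at most $t_j$ translations after $j$ blocks, the next block has at most $2^{n^2}t_j$ possible disjuncts. So we may take $t_{j+1}=2^{2^{n^2}t_j}$. The numbers $u_j=2^{n^2+1}t_j$ satisfy $u_{j+1}\le2^{u_j}$, and block $j+1$ multiplies the size bound by at most $u_j$. Hence the translation $\mathcal T^\pi$ of $\mathcal T$ has size at most
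$$2^{O(n^2)}\prod_{j<k}\exp_j(u_0)\le2^{O(n^2)}\exp_{k-1}(u_0)^2.$$
This is $\exp_k(O(n^2))$ if the symbols outside $\Delta$ are predicates, and $\exp_{k+1}(O(n^2))\le\mathrm{tower}(O(n))$ in general. Since $k\ge2$, the same bounds hold for
$$\mathcal T_2'=\bigvee_{\pi\in\Pi}\Big(\pi\wedge\exists\bar z\,\big(\text{“each }z_\kappa\text{ has colour }\kappa\text{”}\wedge\mathcal T^\pi\big)\Big).$$

By step 1, $\mathcal T_2'$ is equivalent to $\mathcal T_2\cup\{\bigvee\Pi\}$. Define $\mathcal T_1'$ symmetrically. Together they are equivalent to $\mathcal T$. The models of each realize exactly the profiles in $\Pi$, so they are $\Delta$-inseparable. ∎

## 5 Component Size under Progression

Alignment is a syntactic condition, and it is natural to try to replace it with a semantic one. Dropping it can destroy decomposability [19, Section 4]. The next result shows that even when both component properties survive, a single action can raise the component size to the lower bounds of Section 3.

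**Theorem 5.1 (Growth after one action).** *Let $\mathcal T$ be a theory constructed in Theorem 3.3, 3.5 or 3.7. There is a local-effect BAT $\mathcal D$ of size $O(|\mathcal T|)$, with one action $\alpha$ and two fluents without object arguments, such that:*

1. *$\mathcal D_{S_0}$ is given as a union of two inseparable components that share only the fluent-free signature $\Delta\cup\{S_0\}$.*
2. *$\mathcal D$ satisfies all hypotheses of Theorem 4.5 of [19] except alignment, and is logically equivalent to a BAT that satisfies all of them.*
3. *The progression wrt $\alpha$ is $\mathcal T$. It thus decomposes into finite inseparable components with the same signature components as before, and all its decompositions over $\Delta\cup\{S_0\}$ obey the respective lower bound.*

*Proof.* Write $\mathcal T$ in the form $(\dagger)$. Regard $F_1,F_2$ as fluents and all other symbols as static. The initial components are $\theta_i\cup\{\neg F_i(S_0)\}$. Their models have the same $\Delta$-reducts as those of $\theta_i\cup\{F_i\leftrightarrow\psi_i^*\}$, so they are inseparable. Let $\alpha$ be an action without arguments that is always possible, and take the SSAs
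$$F_i(do(a,s))\leftrightarrow(a=\alpha\wedge\psi_i)\vee F_i(s),\qquad i=1,2.$$
With one group per SSA, all hypotheses other than alignment hold.

The theory $\theta_1\cup\theta_2$ is static and belongs to $\mathcal D$. So by (C1), replacing $\psi_i$ with $\psi_i^*$ gives an equivalent BAT. That BAT is aligned.

The initial theory together with the instantiated SSAs is equivalent to
$$\theta_1\cup\theta_2\cup\{\neg F_i(S_0),\ F_i(do(\alpha,S_0))\leftrightarrow\psi_i\mid i=1,2\}.$$
Forgetting the two old atoms and renaming the situation gives $\mathcal T$. ∎

The upper bound also applies to progression, although forgetting ground atoms introduces equalities. Let $\mathrm{FO}^\Delta$ be the extension of $\mathrm{FO}^-$ by atoms $t=c$, where $c$ is a constant in $\Delta$.

**Proposition 5.2 (Restoring inseparability).** *Apart from $S_0$, let $\Delta$ consist of object constants and of predicates and fluents with at most one object argument. Consider a finite local-effect BAT whose initial theory and context conditions are in $\mathrm{FO}^\Delta$, and a ground action whose arguments are constants in $\Delta$. Then the progression is a finite $\mathrm{FO}^\Delta$-theory. If it has size $n$ and is $\Delta$-decomposable in $\mathrm{FO}^\Delta$, then it has components of size at most $\mathrm{tower}(O(n))$ that are $\Delta$-inseparable in $\mathrm{FO}^\Delta$.*

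*Proof.* Instantiating the SSAs and forgetting the affected atoms introduce only equalities between terms and arguments of the action [16]. This proves the first claim. For the second, repeat the proof of Theorem 4.1, letting the colour of an element also record which constants of $\Delta$ denote it. The projections then preserve the atoms $t=c$ and their negations, and the rest is unchanged. ∎

Here $\Delta$ may contain fluents and no alignment is assumed. By contrast, the example in [19] in which finite inseparable components cease to exist after a shared fluent changes uses a shared binary predicate.

## 6 Summary and Future Work

We have determined the worst-case growth of decomposition components in first-order logic for every fixed shared signature. In the table, $n$ is the size of the theory.

| Logic and shared signature | Upper bound | Lower bound | Reference |
|---|---|---|---|
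| Tame | $\mathrm{tower}(O(n))$ | $\mathrm{tower}(\Omega(n))$, both components | Theorems 3.5, 4.1 |
| Tame, fixed number $k\ge2$ of blocks, unshared symbols are predicates | $\exp_k(O(n^2))$ | $\exp_k(n^{\Omega(1)})$, one component | Theorems 3.3, 4.1 |
| Wild, including $\mathrm{FO}^=$ with $\Delta=\varnothing$ | none computable | both components, already with two blocks | Theorem 3.7 |

The upper bounds hold for inseparable components, and the lower bounds hold for arbitrary ones. Thus no choice of $\Delta$ made in advance guarantees elementary growth. By Theorem 5.1, each lower bound arises from one local-effect action applied to a theory that is already decomposed. The alignment condition of [19] therefore matters for the size of the components as well as for their existence.

Two questions remain. Our lower bounds need at least two quantifier blocks, so they leave open the case of one block, which includes the *proper*$^+$ theories singled out in [19]. They also rely on axiomatizing arbitrary computations. It would be interesting to know how large independent components can be in decidable logics, such as two-variable logic and expressive description logics.

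## References

1. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
2. E. Casanovas, P. Dellunde, R. Jansana. On elementary equivalence for equality-free logic. *Notre Dame Journal of Formal Logic* 37(3), 1996.
3. J. Claßen, D. Liu. On the size complexity and decidability of first-order progression. *IJCAI*, 2026. arXiv:2605.12691.
4. A. Dawar, M. Grohe, S. Kreutzer, N. Schweikardt. Model theory makes formulas large. *ICALP*, 2007.
5. K. Eickmeyer, M. Elberfeld, F. Harwath. Succinctness of order-invariant logics on depth-bounded structures. arXiv:1603.09055, 2016.
6. P. Emelyanov, D. Ponomaryov. Algorithmic issues of AND-decomposition of Boolean formulas. *Programming and Computer Software* 41(3), 2015.
7. S. Feferman, R. Vaught. The first order properties of products of algebraic systems. *Fundamenta Mathematicae* 47, 1959.
8. H. Friedman. The complexity of explicit definitions. *Advances in Mathematics* 20, 1976.
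9. S. Göller, J. C. Jung, M. Lohrey. The complexity of decomposing modal and first-order theories. *LICS*, 2012.
10. F. Harwath, L. Heimberg, N. Schweikardt. Preservation and decomposition theorems for bounded degree structures. arXiv:1511.05888, 2015.
11. R. Kannan. Circuit-size lower bounds and non-reducibility to sparse sets. *Information and Control* 55, 1982.
12. B. Konev, C. Lutz, D. Walther, F. Wolter. Formal properties of modularisation. In *Modular Ontologies*, LNCS 5445, 2009.
13. B. Konev, C. Lutz, D. Ponomaryov, F. Wolter. Decomposing description logic ontologies. *KR*, 2010.
14. V. Kuncak, M. Rinard. Structural subtyping of non-recursive types is decidable. *LICS*, 2003.
15. L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.
16. Y. Liu, G. Lakemeyer. On first-order definability and computability of progression for local-effect actions and beyond. *IJCAI*, 2009.
17. A. Morozov, D. Ponomaryov. On decidability of the decomposability problem for finite theories. *Siberian Mathematical Journal* 51(4), 2010.
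18. D. Ponomaryov. On decomposability in logical calculi. *Bulletin of the Novosibirsk Computing Center* 28, 2008.
19. D. Ponomaryov, M. Soutchanski. Progression of decomposed local-effect action theories. arXiv:1705.04712, 2017.
20. R. Reiter. *Knowledge in Action*. MIT Press, 2001.
21. L. Stockmeyer, A. Meyer. Cosmological lower bound on the circuit complexity of a small problem in logic. *Journal of the ACM* 49(6), 2002.
22. M. Voigt. A fine-grained hierarchy of hard problems in the separated fragment. *LICS*, 2017. arXiv:1704.02145.
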